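# The Minimal Penalty for Consistent Linear Model Selection under an Arbitrary Error Distribution with Finite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every error distribution with finite variance and every growth rate of the candidate class, we determine, up to a constant factor, the penalties for which penalized least squares is consistent on all designs. For hierarchical classes, an integral test on the error tail decides whether every diverging penalty is consistent.

*Key Words:* Heavy tails; Information criterion; Maximal inequality; Minimal penalty.

## 1 Introduction

Suppose that we observe
$$\mathbf y_n=\boldsymbol\mu_n+\mathbf e,\qquad \boldsymbol\mu_n=\mathbf X_n\boldsymbol\beta_n, \tag{1}$$
where $\mathbf X_n$ is a nonrandom $n\times p_n$ matrix of full column rank, $2\le p_n\le n$. The errors $e_1,\dots,e_n$ are independent and have a fixed common distribution with mean $0$ and variance $\sigma^2\in(0,\infty)$.

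A model is a set $\alpha\subset\{1,\dots,p_n\}$. Write $\mathbf M_n(\alpha)$ for the projection on its columns, $RSS_n(\alpha)$ for its residual sum of squares, and $n\Delta_n(\alpha)=\|\boldsymbol\mu_n-\mathbf M_n(\alpha)\boldsymbol\mu_n\|^2$. The model is correct if $\Delta_n(\alpha)=0$. Let $\mathcal A_n$ be a class of candidates with a smallest correct member $\alpha_n^c$, and put $r_n=|\alpha_n^c|$. Given a consistent estimator $\hat\sigma^2$ and a penalty $\lambda_n>0$, let $\hat\alpha_n$ minimize
$$nT_n(\alpha)=RSS_n(\alpha)+\lambda_n\hat\sigma^2|\alpha| \tag{2}$$
over $\mathcal A_n$. We ask which penalties give consistency, that is,
$$P(\hat\alpha_n=\alpha_n^c)\to1. \tag{3}$$

Sufficient conditions were given by Shao (1997) and Zheng and Loh (1997), among others. Our starting point is Zhao and Kulasekera (2006), ZK hereafter. They assume that $r_n$ is bounded and that the candidates of dimension at most $k$ together involve at most $d_nk$ variables. Under signal conditions, their Theorem 4 gives (3) for errors with finite variance when $\lambda_n/(d_n\log p_n)\to\infty$. Their Theorem 7 allows any $\lambda_n\to\infty$ when $d_n$ is bounded and $Ee_1^4<\infty$.

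Kim, Kwon and Choi (2012) give sufficient conditions that depend on the error tails. They allow $p_n>n$ and impose eigenvalue conditions on the design. Baraud (2000, 2010) proves risk bounds under moments of order greater than two and under exponential moments. Birgé and Massart (2007) find minimal penalties for prediction with Gaussian errors. Chang (2026) obtains two-sided bounds, in the worst case over moment and sub-Weibull classes, for the expected norm of the $k$ largest coordinates of an average.

In this article we give a necessary and sufficient condition on $\lambda_n$, up to a constant factor, for each individual error distribution. It requires no regularity of the tail, no condition on the design and no bound on $r_n$, and the candidate class may grow at any rate. In the setting of ZK it has the following consequences.

- The condition $\lambda_n/(d_n\log p_n)\to\infty$ can be replaced by $\lambda_n\to\infty$ and $\liminf\lambda_n/[d_n\{1+\log(p_n/d_n)\}]>0$. No weaker condition covers all distributions with finite variance.
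- The fourth moment can be replaced by $Ee_1^2\log^+|e_1|<\infty$, but not by finite variance. The exact condition is the integral test (9).
- For a given distribution the required penalty can be far smaller. It has order $\log d_n$ for sub-Gaussian errors, for instance.

Section 2 states the results, and the proofs are in the Appendix.

## 2 Main Results

We begin with the assumptions. A *profile* is a nondecreasing integer-valued function $m_n$ on $\{1,2,\dots\}$ with $\min(k,p_n)\le m_n(k)\le p_n$. With $\triangle$ denoting symmetric difference, let
$$U_n(k)=\bigcup\{\alpha\triangle\alpha_n^c:\ \alpha\in\mathcal A_n,\ |\alpha\triangle\alpha_n^c|\le k\}.$$
Fix an integer $K\ge1$. The following are to hold for all large $n$.

**Assumption 1.** $|U_n(k)|\le m_n(Kk)$ for every $k\geq 1$.

**Assumption 2.** For every $\alpha\in\mathcal A_n$,
$$|\alpha|-r_n+\frac{n\Delta_n(\alpha)}{4\sigma^2\lambda_n}\ge\frac{|\alpha\triangle\alpha_n^c|}{K}.$$

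These follow from the hypotheses of ZK. There $r_n\le r$ for a constant $r$, every correct candidate contains $\alpha_n^c$, and $n\Delta_n(\alpha)/\lambda_n\to\infty$ uniformly over incorrect candidates with $|\alpha|\le r_n$. We may take their $d_n$ to be an integer in $[1,p_n]$. Put $K=2r+1$. Since $|U_n(k)|\le d_n(r+k)$, Assumption 1 holds with the *linear profile*
$$m_n(k)=\min(d_nk,p_n). \tag{4}$$
Assumption 2 follows from their signal condition when $|\alpha|\le r_n$, and from $|\alpha|+r_n\le K(|\alpha|-r_n)$ otherwise. Their additional signal condition, numbered (8) in ZK, is not needed.

Given the error distribution, the profiles and $K$, we call $(\lambda_n)$ *valid* if (3) holds for all designs, means and classes satisfying Assumptions 1 and 2.

We now define the quantities that decide validity, dropping the index $n$ where convenient. Write $\operatorname{Log}x=1+\log x$ and $J=\lfloor\log_2p_n\rfloor$. The profile enters through
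$$\kappa_j=2^{-j}m_n(2^j)\quad(0\le j\le J),\qquad \kappa_n^*=\max_j\kappa_j,\qquad D_n=\sum_j\kappa_j .$$
Let $L$ be the integer with $2n\le2^LD_n<4n$. Since $D_n<2p_n$, we have $L\ge1$.

The errors enter through $\bar F(y)=P(e_1^2>\sigma^2y)$ and $q(x)=\inf\{y\ge0:\bar F(y)\le1/x\}$. For $t>0$, put $g_l=2^l\bar F(2^lt)$ if $0\le l\le L$, and $g_l=0$ if $l>L$. Define
$$G(z)=\sup_{1\le x\le z}q(x)\frac{\operatorname{Log}z}{\operatorname{Log}x},\qquad B_n(t)=\max_{j\le J}\ \max_{l_0\ge0}\ \kappa_j\sum_{l=l_0}^{l_0+j}g_l,$$
$$\Psi_n(t)=\sum_{j\le J}\psi_j,\qquad \psi_j=\max_{l\ge0}\,(\kappa_jg_l)^{\lceil2^{j-l}\rceil}.$$
A sequence $(t_n)$ is *adequate* if
$$t_n\to\infty,\qquad\Psi_n(t_n)\to0,\qquad\text{and, for large }n,\quad G(\kappa_n^*)\le t_n,\quad B_n(t_n)\le1. \tag{5}$$

Each quantity corresponds to one cause of overfitting. The function $G$ accounts for moderate errors that line up with a single column. The quantity $B_n$ measures the typical gain from choosing the best $2^j$ of $m_n(2^j)$ columns. The term $\psi_j$ accounts for the rare event that a few large errors pay for $2^j$ extra variables.

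The first lemma shows that there are no other causes. Let $\mathbf P_S$ denote the projection on a subspace $S$.

**Lemma 1.** *For each $n$ and $j\le J$, let $\mathcal S_j$ be a family of at most $\exp(2^j\operatorname{Log}\kappa_j)$ subspaces of $\mathbb R^n$. Suppose that each has dimension at most $2^j$ and that all lie in a common space of dimension at most $m_n(2^j)$. If $(t_n)$ is adequate, then, for an absolute constant $C_0\geq 1$,*
$$P\Big(\max_{j\le J}\max_{S\in\mathcal S_j}2^{-j}\|\mathbf P_S\mathbf e\|^2>C_0\sigma^2t_n\Big)\to0 .$$

For the converse, put $m'(k)=\min\{m_n(k),p_n-1\}$. Let $\mathcal A_n^*$ consist of $\{p_n\}$ and all sets $S\cup\{p_n\}$ with $\emptyset\ne S\subset\{1,\dots,m'(|S|)\}$. If $\boldsymbol\mu_n$ is the last column of $\mathbf X_n$, this class satisfies both assumptions with $K=1$, and hence with every $K$. For the profile (4) it also satisfies the structural and signal hypotheses of ZK.

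**Lemma 2.** *Let $C\ge2048$, and suppose that $(C\lambda_n)$ is not adequate. Then there are full-rank designs such that, with $\boldsymbol\mu_n$ equal to the last column, (3) fails for $\mathcal A_n^*$, whichever consistent $\hat\sigma^2$ is used.*

The two lemmas lead to the main result.

**Theorem 3.** *There is an absolute constant $C$ such that the following hold for every error distribution with finite variance, every sequence of profiles and every $K$.*

*(a) If $\lambda_n\ge CK^2t_n$ for an adequate sequence $(t_n)$, then $(\lambda_n)$ is valid.*

*(b) If $(\lambda_n)$ is valid, then $(C\lambda_n)$ is adequate.*

**Remark 1.** The theorem does not identify the best constant. Part (b) concerns the least favorable design and class with the given profile, so a particular design may tolerate a smaller penalty. The error distribution, however, is the same fixed one in (a) and (b).

For the profile (4), $\kappa_j=\min(d_n,2^{-j}p_n)$ is nonincreasing in $j$, and (5) simplifies.

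**Lemma 4.** *If $\kappa_j$ is nonincreasing in $j$, then $(t_n)$ is adequate if and only if $t_n\to\infty$, $G(\kappa_0)\le t_n$ for large $n$, and*
$$\Psi_n^0(t_n)\to0,\qquad\text{where }\ \Psi_n^0(t)=\sum_{j\le J}\kappa_j\max_{l\ge j}g_l. \tag{6}$$

We next consider what is needed when only finite variance is known.

**Corollary 5.** *A sequence $(\lambda_n)$ is valid for every error distribution with finite variance if and only if*
$$\lambda_n\to\infty\quad\text{and}\quad\liminf_n\lambda_n/D_n>0. \tag{7}$$

**Remark 2.** For (4), let $J_0=\lfloor\log_2(p_n/d_n)\rfloor$. Then $\kappa_j=d_n$ for $j\le J_0$ and $\sum_{j>J_0}\kappa_j\le2d_n$, so
$$D_n\asymp d_n\operatorname{Log}(p_n/d_n). \tag{8}$$
Thus Corollary 5 gives the optimal form of the penalty condition in Theorem 4 of ZK. In particular, $\lambda_n=\log n$ is valid for bounded $d_n$ and all $p_n\le n$. For this penalty their theorem requires $\log p_n=o(\log n)$.

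The next result gives the optimal form of the moment condition in their Theorem 7.

**Corollary 6.** *Consider (4) with $d_n$ bounded. Every sequence $\lambda_n\to\infty$ is valid if*
$$\int_1^\infty\frac{\Omega(x)}{x}\,dx<\infty,\qquad\text{where }\ \Omega(x)=\sup_{y\ge x}y\bar F(y). \tag{9}$$
*If $p_n\to\infty$, condition (9) is also necessary.*

**Remark 3.** Take $\sigma=1$. Since $\Omega(x)\le E[e_1^2;e_1^2>x]$, condition (9) holds when $Ee_1^2\log^+|e_1|<\infty$. It follows from finite variance alone when $y\bar F(y)$ is eventually nonincreasing.

On the other hand, let $\phi\ge0$ satisfy $\liminf_{y\to\infty}\phi(y)/\log y=0$. Give $e_1^2$ mass $1/(y_i\log y_i)$ at points $y_i$ with $\sum_i\{1+\phi(y_i)\}/\log y_i<1/2$, and put the remaining mass at the point that makes $Ee_1^2=1$. Then $Ee_1^2\phi(e_1^2)<\infty$. However, the integral in (9) over each interval $[\sqrt{y_i},y_i]$ is at least $1/2$, so (9) fails. Hence the logarithm in the moment condition cannot be weakened.

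**Example 1.** Consider (4) with $d_n\to\infty$. The case $d_n=p_n$ is selection among all subsets. Constants here may depend on $K$ and the error distribution, and $t$ is large.

(i) Suppose that $-\log P(|e_1|>x)\asymp x^\gamma$ with $0<\gamma\le2$. Then $G(d_n)\asymp(\log d_n)^{2/\gamma}$ and $\Psi_n^0(t)=O(d_n\exp(-ct^{\gamma/2}))$. A large multiple of $(\log d_n)^{2/\gamma}$ is therefore valid, and a small multiple is not. The same holds with $\gamma=2$ for every sub-Gaussian distribution.

(ii) Suppose that $P(|e_1|>x)\asymp x^{-\gamma}$ with $\gamma>2$. Then $G(d_n)=O(d_n^{2/\gamma})$ and $\Psi_n^0(t)\asymp d_nt^{-\gamma/2}$. Validity is equivalent to $\lambda_n/d_n^{2/\gamma}\to\infty$.

(iii) Suppose that $P(|e_1|>x)\asymp x^{-2}(\log x)^{-1-\gamma}$ with $\gamma>0$. Then $G(d_n)=O(d_n(\log d_n)^{-1-\gamma})$. By (10) below, the indices $j\le L$ carry at least half of $D_n$, so
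$$\Psi_n^0(t)\asymp\frac1t\sum_{j\le J}\frac{\kappa_j}{(j+\log t)^{1+\gamma}}\asymp\frac{d_n\min\{\operatorname{Log}(p_n/d_n),\log t\}}{t(\log t)^{1+\gamma}} .$$
Validity is equivalent to $\lambda_n/\Lambda_n\to\infty$, where
$$\Lambda_n=d_n(\log d_n)^{-1-\gamma}\min\{\operatorname{Log}(p_n/d_n),\log d_n\}.$$
Here, unlike in (i) and (ii), the size of the full model affects the threshold.

**Example 2.** Let the candidates be the hierarchical models $\{1,\dots,i\}$, $i\le p_n$, with $r_n$ arbitrary. Then $|U_n(k)|\le2k$. Assumption 2 holds with $K=1$ if $n\Delta_n(\{1,\dots,i\})\ge8\sigma^2\lambda_n(r_n-i)$ for $i<r_n$. Under this condition and (9), any $\lambda_n\to\infty$ gives (3), even when $r_n$ and $p_n$ are proportional to $n$.

## 3 Appendix

We take $\sigma=1$ and write $t=t_n$, $p=p_n$ and $m=m_n$. The symbol $C'$ denotes absolute constants. Grouping dimensions dyadically follows the argument for Theorem 7 of ZK. The symmetrization is standard (Ledoux and Talagrand, 1991), and the logarithmic gain in the sub-Gaussian constant of a sparse variable is familiar from Kearns and Saul (1998).

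Since $\sum_{j>L}\kappa_j\le2^{-L}p\le D_n/2$, we have
$$\sum_{j\le L}\kappa_j\ge D_n/2,\qquad\text{and hence}\qquad\Psi_n(t)\ge g_LD_n/2\ge n\bar F(2^Lt). \tag{10}$$
Finite variance gives $q(x)\le x$ and $q(x)=o(x)$. Since $x/\operatorname{Log}x$ increases on $[1,\infty)$, the nondecreasing function $G$ satisfies
$$G(z)\le z,\qquad G(z)=o(z). \tag{11}$$

We use the following case of the Fuk–Nagaev inequality of Einmahl and Li (2008; Theorem 4 in arXiv:math/0608687). Let $Z_i$ be independent and centered in a separable Banach space, with finite fourth moments. Let $\Lambda$ be the supremum of $\sum_iEf(Z_i)^2$ over $f$ in the dual unit ball. Then, for $x>0$,
$$P\Big(\big\|\textstyle\sum_iZ_i\big\|\ge2E\big\|\sum_iZ_i\big\|+x\Big)\le\exp\{-x^2/(3\Lambda)\}+C'x^{-4}\sum_iE\|Z_i\|^4. \tag{12}$$

### Proof of Lemma 1

*Step 1: reductions.* The seminorm $W(\mathbf x)=\max_j\max_{S\in\mathcal S_j}2^{-j/2}\|\mathbf P_S\mathbf x\|$ is a maximum of forms $\mathbf u'\mathbf x$ with $\|\mathbf u\|\le1$. If $\tilde{\mathbf e}$ is an independent copy of $\mathbf e$, then $P(|\mathbf u'\tilde{\mathbf e}|\le2)\ge3/4$ for each such $\mathbf u$. Conditioning on $\mathbf e$ gives
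$$P(W(\mathbf e)>2x+2)\le\tfrac43P(W(\mathbf e-\tilde{\mathbf e})>2x)\le\tfrac83P\big(W((\epsilon_ie_i)_i)>x\big),$$
where the $\epsilon_i$ are independent random signs. We may therefore assume that the errors are symmetric.

By (10), $\max_ie_i^2\le2^Lt$ with probability tending to one. On this event $\mathbf e=\mathbf e^0+\boldsymbol\xi$, where
$$e_i^0=e_i1\{e_i^2\le t\},\qquad\xi_i=e_i1\{t<e_i^2\le2^Lt\}.$$

Fix $j$, and write $k=2^j$, $\kappa=\kappa_j$ and $\|\mathbf x\|_*=\max_{S\in\mathcal S_j}\|\mathbf P_S\mathbf x\|$. Let $\mathbf H$ be the projection on the common space, with diagonal entries $h_i$. Then $\|\mathbf x\|_*=\|\mathbf H\mathbf x\|_*\le\|\mathbf H\mathbf x\|$, $0\le h_i\le1$ and $\sum_ih_i\le\kappa k$. Put $\nu_j=\kappa\max_lg_l$. We take $n$ large, so that $\nu_j\le B_n(t)\le1$.

We shall prove, uniformly in $j$, that
$$P(\|\mathbf e^0+\boldsymbol\xi\|_*^2>C'kt)\le C'\Big(\psi_j+\frac1{kt}+\frac{\nu_j}k\Big). \tag{13}$$
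This suffices. Indeed, $\nu_j^{2^j}\le\psi_j\le\Psi_n(t)\to0$, so $\sum_j2^{-j}\nu_j\to0$ by dominated convergence. The sum of the right side of (13) over $j$ therefore tends to zero.

*Step 2: sub-Gaussian vectors.* Call $\mathbf Z$ $v$-sub-Gaussian if $E\exp(\mathbf u'\mathbf Z)\le\exp(v\|\mathbf u\|^2/2)$ for all $\mathbf u$. A symmetric variable $Z$ with $P(Z^2>y)\le\exp(1-y/\tau)$ for all $y\geq0$ is $3\tau$-sub-Gaussian. This follows by expanding the exponential and using $EZ^{2a}\le3\,a!\,\tau^a$ and $(2a)!\ge2^a(a!)^2$.

Let $\mathbf Z$ be $v$-sub-Gaussian and $\dim S\le k$. Take $\mathbf u$ to be $(2v)^{-1/2}$ times an independent standard normal vector in $S$, and average. This gives $E\exp\{\|\mathbf P_S\mathbf Z\|^2/(4v)\}\le2^{k/2}$. Summing over $S\in\mathcal S_j$ and using Jensen's inequality, we obtain
$$E\exp\{\|\mathbf Z\|_*^2/(4v)\}\le\exp(2k\operatorname{Log}\kappa),\qquad E\|\mathbf Z\|_*^2\le8vk\operatorname{Log}\kappa. \tag{14}$$

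*Step 3: small errors.* Let $z=\max(\kappa_n^*,t)$ and $\tau=t/\operatorname{Log}z$. By (5) and (11), $G(z)\le t$. Hence $\bar F(\tau\operatorname{Log}x)\le1/x$ for $1\le x\le z$. It follows that
$$P((e_i^0)^2>y)\le\exp(1-y/\tau)$$
for $\tau\le y\le t$, and this bound is trivial for other $y$. Thus $\mathbf e^0$ is $3\tau$-sub-Gaussian, and (14) gives
$$P(\|\mathbf e^0\|_*^2>36kt)\le\exp(-k\operatorname{Log}z)\le1/(kt). \tag{15}$$
Integrating the tail bound, capped at $1$, also gives $E(e_1^0)^2\le2\tau$. The left side tends to $1$, so for large $n$
$$t/\operatorname{Log}\kappa\ge\tau\ge1/3. \tag{16}$$

*Step 4: a splitting inequality.* Let $0<\delta\le1$ and $\rho>0$. Let $\eta_i$ be independent, bounded and symmetric, with $P(\eta_i\ne0)\le\delta$ and $E\eta_i^2\le\delta\rho/2$. We claim that
$$E\|\boldsymbol\eta\|_*^2\le48\rho k\,\frac{\operatorname{Log}\kappa}{\operatorname{Log}(1/\delta)}+\frac8\rho\sum_ih_i^2E\eta_i^4. \tag{17}$$

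Represent $\eta_i$ as $a_i\zeta_i$, with all factors independent. Here $\zeta_i=\pm1$ with probability $\delta/2$ each and is $0$ otherwise, while $a_i\ge0$ has $P(a_i>x)=P(|\eta_i|>x)/\delta$ for $x\ge0$. Set $\mathbf A=\mathbf H\operatorname{diag}(a_i^2)\mathbf H$. The eigenvalues of $E\mathbf A$ are at most $\rho/2$. In Frobenius norm,
$$E\|\mathbf A-E\mathbf A\|_F^2=\sum_ih_i^2\operatorname{Var}(a_i^2)\le\delta^{-1}\sum_ih_i^2E\eta_i^4 .$$

Let $\boldsymbol\Pi$ project on the eigenvectors of $\mathbf A$ with eigenvalues above $\rho$. A unit eigenvector $\mathbf u$ with eigenvalue $\omega>\rho$ satisfies $\mathbf u'(\mathbf A-E\mathbf A)\mathbf u\ge\omega/2$. Therefore
$$\operatorname{tr}(\boldsymbol\Pi\mathbf A)\le\rho^{-1}\sum_{\omega>\rho}\omega^2\le4\rho^{-1}\|\mathbf A-E\mathbf A\|_F^2,$$
and so
$$E\|\boldsymbol\Pi\mathbf H\boldsymbol\eta\|^2=\delta E\operatorname{tr}(\boldsymbol\Pi\mathbf A)\le\frac4\rho\sum_ih_i^2E\eta_i^4 .$$

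Now let $\mathbf Z=(\mathbf I-\boldsymbol\Pi)\mathbf H\boldsymbol\eta$. Given $(a_i)$, the variable $\mathbf u'\mathbf Z$ is a linear combination of the $\zeta_i$. Its squared coefficients sum to $\mathbf u'(\mathbf I-\boldsymbol\Pi)\mathbf A(\mathbf I-\boldsymbol\Pi)\mathbf u\le\rho\|\mathbf u\|^2$. Each $\zeta_i$ satisfies the tail condition of Step 2 with $\tau=1/\operatorname{Log}(1/\delta)$. Hence $\mathbf Z$ is conditionally $3\rho/\operatorname{Log}(1/\delta)$-sub-Gaussian. Now (14) and $\|\boldsymbol\eta\|_*^2\le2\|\mathbf Z\|_*^2+2\|\boldsymbol\Pi\mathbf H\boldsymbol\eta\|^2$ prove (17).

*Step 5: intermediate errors.* Rounding $s$ down to a power of two gives
$$P(\xi_i^2>ts)\le\frac2s\max_{l\ge l_0}g_l\qquad(s\ge2^{l_0}). \tag{18}$$
For $l_0=0$ this holds for all $s>0$, because $P(\xi_i\ne0)\le g_0$. Thus $P(\xi_i^2>y)\le2t\nu_j/(\kappa y)$ for all $y>0$, and integration yields
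$$\sum_ih_i^2E[\xi_i^4;\,h_i\xi_i^2\le y]\le4\nu_jkty. \tag{19}$$

Write $\boldsymbol\xi=\boldsymbol\xi^{(1)}+\boldsymbol\xi^{(2)}+\boldsymbol\xi^{(3)}$, assigning $\xi_i$ according as $h_i\xi_i^2$ lies in $[0,t/\kappa]$, $(t/\kappa,t]$ or $(t,\infty)$.

For $\boldsymbol\xi^{(1)}$, apply (17) with $\delta=1$ and $\rho=6t/\operatorname{Log}\kappa$. This is allowed because $\rho\ge2$ by (16). Using (19) with $y=t/\kappa$, we get $E\|\boldsymbol\xi^{(1)}\|_*^2\le C'kt$.

For $\boldsymbol\xi^{(2)}$, we have $P(\xi_i^{(2)}\ne0)\le g_0\le\kappa^{-1/2}$. The coordinate vanishes if $h_i=0$. Otherwise, with $y_0=t/(\kappa h_i)$,
$$E(\xi_i^{(2)})^2\le y_0P(\xi_i^2>y_0)+\int_{y_0}^{\kappa y_0}P(\xi_i^2>y)\,dy\le\frac{2t\operatorname{Log}\kappa}{\kappa}\le\frac{4t}{\sqrt\kappa}.$$
So (17) applies with $\delta=\kappa^{-1/2}$ and $\rho=8t$. Since $\operatorname{Log}(1/\delta)\ge\frac12\operatorname{Log}\kappa$, it gives, with (19), $E\|\boldsymbol\xi^{(2)}\|_*^2\le C'kt$.

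Apply (12) to the coordinate summands of $\boldsymbol\xi^{(1)}+\boldsymbol\xi^{(2)}$, in $\mathbb R^n$ modulo the null space of $\|\cdot\|_*$. Here $\Lambda\le1$, because $\|\cdot\|_*\le\|\cdot\|$. The sum of fourth moments is bounded by (19) with $y=t$. Taking $x=\sqrt{kt}$, we obtain
$$P(\|\boldsymbol\xi^{(1)}+\boldsymbol\xi^{(2)}\|_*^2>C'kt)\le\exp(-kt/3)+C'\nu_j/k. \tag{20}$$

*Step 6: large errors.* For $0\le a\le j$, inequality (18) and $\kappa g_l\le1$ give
$$\sum_iP(h_i\xi_i^2>2^{-a}kt)\le2^{a+1}\kappa\max_{l\ge j-a}g_l\le2^{a+1}\psi_j^{2^{-a}}. \tag{21}$$
Taking $a=0$, we see that outside an event of probability at most $2\psi_j$, the vector $\boldsymbol\xi^{(3)}$ equals $\boldsymbol\eta$, where now $\eta_i=\xi_i1\{t<h_i\xi_i^2\le kt\}$.

If $2^{l_0}\le1/h_i<2^{l_0+1}$, a nonzero $\eta_i^2$ lies in $(2^{l_0}t,2^{l_0+j+1}t]$. Hence
$$E\eta_i^2\le2t\sum_{l=l_0}^{l_0+j}g_l\le2t/\kappa .$$
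Put $z_i=h_i\eta_i^2/(kt)$, so that $\sum_iEz_i\le2$. We have $\|\mathbf H\boldsymbol\eta\|^2=kt\sum_iz_i+R$, where $R=\sum_{i\ne i'}H_{ii'}\eta_i\eta_{i'}$. Since also $E\eta_i^2\le1$,
$$ER^2=2\sum_{i\ne i'}H_{ii'}^2E\eta_i^2E\eta_{i'}^2\le2\kappa k\cdot2t/\kappa=4kt.$$
Thus $P(R>kt)\le4/(kt)$.

It remains to bound $\sum_iz_i$. If $\psi_j=0$, then $\boldsymbol\xi=0$ almost surely. Otherwise put $\theta=\frac12\log(1/\psi_j)\geq0$. Split $\sum_iE\{\exp(\theta z_i)-1\}$ according to the ranges $2^{-a}<z_i\le2^{1-a}$, $1\le a\le j$.

By (21), range $a$ contributes at most $2^{a+1}$. The ranges with $2^a<2\theta$ therefore contribute at most $8\theta$ in total. On the other ranges $\theta z_i\le1$, so they contribute at most $2\theta\sum_iEz_i\le4\theta$. By independence, $E\exp(\theta\sum_iz_i)\le\exp(12\theta)$, and therefore $P(\sum_iz_i>14)\le\exp(-2\theta)=\psi_j$. Altogether,
$$P(\|\boldsymbol\xi^{(3)}\|_*^2>15kt)\le3\psi_j+4/(kt).$$
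Together with (15) and (20), this proves (13). $\square$

### Proof of Lemma 2

*Step 1: reductions.* Let the last column of $\mathbf X_n$ be the $n$th coordinate vector. Let the other columns vanish in row $n$, so that they form an $(n-1)\times(p-1)$ matrix $\mathbf X$. Define
$$V=\max\{k^{-1}\|\mathbf M_n(S)\mathbf e\|^2:\ 1\le k\le p,\ S\subset\{1,\dots,m'(k)\},\ |S|\le k\}.$$
Any such $S$ can be enlarged within $\{1,\dots,m'(k)\}$ to size $\min(k,p-1)$, and its union with $\{p\}$ is then a candidate. Hence $V>2\lambda_n$ and $\hat\sigma^2\le2$ imply $\hat\alpha_n\ne\alpha_n^c$.

Let $\pi_n$ be the supremum of $P(V>2\lambda_n)$ over full-rank $\mathbf X$. It suffices to show that $\pi_n\to0$ makes $t=C\lambda_n$ adequate. So assume $\pi_n\to0$, and note that $t/1024\ge2\lambda_n$.

The quantity $\|\mathbf M_n(S)\mathbf e\|^2=\sup_{\mathbf b}\{2\mathbf e'\mathbf X_n(S)\mathbf b-\|\mathbf X_n(S)\mathbf b\|^2\}$ is lower semicontinuous in $\mathbf X$. By Fatou's lemma and the density of full-rank matrices, $P(V>2\lambda_n)\le\pi_n$ for every $\mathbf X$, of full rank or not. By averaging, the same holds for random $\mathbf X$ independent of the errors.

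We use disjoint blocks of observations. A block $I$ of size $b$ receives the column with entries $\epsilon_i/\sqrt b$ on $I$ and zero elsewhere, where the $\epsilon_i$ are independent random signs. Unused columns are zero. The *scores* $w=b^{-1}(\sum_{i\in I}\epsilon_ie_i)^2$ of different blocks are independent, and $\|\mathbf M_n(S)\mathbf e\|^2$ is the sum of the scores of the columns in $S$. Conditioning on everything except the sign attached to the largest $|e_i|$ in the block gives
$$P(w>y/b)\ge\tfrac12P\big(\max_{i\in I}e_i^2>y\big)\ge\tfrac14\min\{1,b\bar F(y)\}. \tag{22}$$
Note also that $m(k)/2\le m'(k)\le n-1$.

The score of a single block of size $n-1$ converges in law to $\chi_1^2$. Therefore $\pi_n\to0$ forces $t\to\infty$.

*Step 2: the condition on $G$.* Write $\kappa=\kappa_n^*=m(k)/k$, with $k=2^j$ for a maximizing $j$. Suppose that $G(\kappa)>t\ge2$, so that $\kappa>2$ by (11). Choose $x\in[1,\kappa]$ with $q(x)\operatorname{Log}\kappa/\operatorname{Log}x>t$, and put
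$$N=\lfloor\kappa/2\rfloor\ge\kappa/4,\qquad b=\max\Big\{1,\Big\lfloor\frac{\log N}{2\log(2x)}\Big\rfloor\Big\}.$$
Then $\operatorname{Log}\kappa/\operatorname{Log}x\le3+\log N/\log(2x)\le7b$.

Take $k$ disjoint groups of $N$ observations, and form $\lfloor N/b\rfloor$ blocks of size $b$ in each. This uses at most $kN\le m'(k)$ rows and columns. Since $P(\epsilon_ie_i\ge\sqrt{q(x)})\ge1/(2x)$, a block has score at least $bq(x)$ with probability at least $(2x)^{-b}$.

The expected number of such blocks in a group is at least $1/8$. For $b=1$ this holds because $N/(2x)\ge1/8$. For $b\ge2$ it holds because $(2x)^{-b}\ge N^{-1/2}$ and $b\le\sqrt N$. Each group therefore contains such a block with probability at least $1-\exp(-1/8)>1/9$. It follows that, with probability at least $1/18$, at least $k/18$ groups do. In that case $V\ge bq(x)/18>t/126$.

Thus $\pi_n\ge1/18$, which is impossible for large $n$. Hence $G(\kappa_n^*)\le t$ eventually.

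*Step 3: $B_n(t)\le1/2$ eventually.* Markov's inequality gives $g_l\le1/t$. There are at most four indices $j$ with $m(2^j)<16$, and they contribute $O(1/t)$ to $B_n$ and $\Psi_n$. We disregard them in this step and the next. For the other indices put $N_j=\lfloor m(2^j)/16\rfloor\ge m(2^j)/32$.

Suppose that $\kappa_j\sum_{l=l_0}^{l_0+j}g_l>1/2$, and let $k=2^j$. Lowering $l_0$ if necessary, we may assume that $l_0=0$ or $l_0+j\le L$. Take $N_j$ blocks of size $2^{l_0}$. They use at most $\max(p,2^LD_n)/16\le n/4$ rows. To each score $w$ attach
$$Y=\sum_{s=0}^j2^{s-1}1\{w>2^st\}\le\min(k,w/t)\,1\{w>t\}.$$
By (22), $EY\ge\frac18\sum_{l=l_0}^{l_0+j}g_l$. The sum $\Sigma$ of these variables thus satisfies $E\Sigma\ge k/512$ and $\operatorname{Var}\Sigma\le kE\Sigma$. The Paley–Zygmund inequality gives $P(\Sigma>k/1024)\ge1/2052$.

On this event, either at least $k$ scores exceed $t$, or fewer than $k$ do and their sum exceeds $kt/1024$. In both cases $V>t/1024$. Thus $\pi_n\ge1/2052$, which is again impossible for large $n$.

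*Step 4: $\Psi_n(t)\to0$.* We now know that $\kappa_jg_l\le1/2$ for all $j$ and $l$. Group the indices $j$ by the value of $\lfloor\log_2m(2^j)\rfloor$, and let $\mathcal J$ contain the first index of each group. If $j>j_0$ lies in the group starting at $j_0$, then $\kappa_j\le2^{1+j_0-j}\kappa_{j_0}$. Since the exponent $\lceil2^{j-l}\rceil$ is nondecreasing in $j$, this implies $\psi_j\le2^{1+j_0-j}\psi_{j_0}$. Consequently
$$\Psi_n(t)\le3\sum_{j\in\mathcal J}\psi_j+O(1/t). \tag{23}$$
Also, by the choice of $\mathcal J$, we have $\sum_{j'\in\mathcal J,\,j'\le j}m(2^{j'})\le3m(2^j)$.

For $j\in\mathcal J$, choose $l\le L$ attaining $\psi_j$, and put
$$\nu=\kappa_jg_l,\qquad a=\lceil2^{j-l}\rceil,\qquad b=\lceil2^{l-j}\rceil.$$
Then $\psi_j=\nu^a$ and $2^l/b=2^j/a$. Allocate $N_j$ new blocks of size $b$ to $j$, and number the columns in increasing order of $j$. The columns allocated to $j$ are among the first $3m(2^j)/16\le m'(2^j)$. The total number of rows used is at most $(3p+2^LD_n)/16<n/2$.

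By (22), the number $Q_j$ of these blocks with score above $2^jt/a$ is binomial with mean at least $a\nu/128$. We claim that
$$P(Q_j\ge a/1024)\ge\psi_j/256 .$$
If $a\le1024$, the probability is at least $1-\exp(-\nu/128)\ge\nu/256\geq\psi_j/256$. Otherwise $u=a/1024$ is an integer not exceeding $N_j$. Split the blocks into $u$ sets, each of size at least $N_j/(2u)$. Each set contains a score above $2^jt/a$ with probability at least $1-\exp(-4\nu)\ge\nu$. Hence $P(Q_j\ge u)\ge\nu^u\ge\psi_j$, which proves the claim.

The events $\{Q_j\ge a/1024\}$, $j\in\mathcal J$, are independent. Each implies $V>t/1024$, as we see by selecting $\lceil a/1024\rceil\le2^j$ of the corresponding columns. Therefore
$$\pi_n\ge1-\exp\Big(-\sum_{j\in\mathcal J}\psi_j/256\Big),$$
and (23) gives $\Psi_n(t)\to0$. $\square$

### Proof of Theorem 3

Take $C=\max(2048,9C_0)$. Part (b) is Lemma 2.

For (a), let $\alpha\ne\alpha_n^c$ be a candidate, and put $s=|\alpha\triangle\alpha_n^c|$ and $\bar\alpha=\alpha\cup\alpha_n^c$. Let $S_\alpha$ be the range of $\mathbf M_n(\bar\alpha)-\mathbf M_n(\alpha\cap\alpha_n^c)$, which has dimension $s$. We have
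$$RSS_n(\alpha)-RSS_n(\alpha_n^c)=\|(\mathbf M_n(\bar\alpha)-\mathbf M_n(\alpha))\mathbf y_n\|^2-\|(\mathbf M_n(\bar\alpha)-\mathbf M_n(\alpha_n^c))\mathbf e\|^2 .$$
Both projections have range in $S_\alpha$. Since $\|\mathbf a+\mathbf b\|^2\ge\|\mathbf a\|^2/2-\|\mathbf b\|^2$, the right side is at least $n\Delta_n(\alpha)/2-2\|\mathbf P_{S_\alpha}\mathbf e\|^2$. When $1/2\le\hat\sigma^2\le2$, Assumption 2 therefore yields
$$n\{T_n(\alpha)-T_n(\alpha_n^c)\}\ge\frac{\lambda_ns}{2K}-2\|\mathbf P_{S_\alpha}\mathbf e\|^2. \tag{24}$$

Let $\mathcal S_j$ consist of the $S_\alpha$ with $Ks\le2^j$. If it is nonempty, put $U=U_n(\lfloor2^j/K\rfloor)$, so that $|U|\le m(2^j)$ by Assumption 1. Every member lies in the range of $\mathbf M_n(\alpha_n^c\cup U)-\mathbf M_n(\alpha_n^c\setminus U)$, which has dimension $|U|$. Also
$$|\mathcal S_j|\le\sum_{i\le2^j}\binom{m(2^j)}i\le\exp(2^j\operatorname{Log}\kappa_j).$$
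By Lemma 1, with probability tending to one, $\|\mathbf P_{S_\alpha}\mathbf e\|^2\le2C_0Kst$ for all $\alpha$ with $Ks\le2^J$.

For the remaining candidates, $2Ks>p$. By Markov's inequality, the projection of $\mathbf e$ on the full model has squared norm at most $pt$ with probability at least $1-1/t$. The same bound therefore holds for these candidates.

Since $\lambda_n>8C_0K^2t$, the right side of (24) is positive for all $\alpha\ne\alpha_n^c$ simultaneously, with probability tending to one. $\square$

### Proof of Lemma 4

Clearly $\Psi_n^0\le\Psi_n$. By monotonicity, $\kappa_j\sum_{a=0}^jg_{l_0+a}\le\sum_{a=0}^j\kappa_a\max_{l\ge a}g_l$, so $B_n\le\Psi_n^0$.

Suppose that $\Psi_n^0\le1/2$. For $l<j$ we have $\kappa_jg_l\le\kappa_lg_l\le1/2$, and hence $(\kappa_jg_l)^{2^{j-l}}\le2^{l-j}\kappa_lg_l$. Summing over all pairs $l<j$ gives $\Psi_n\le2\Psi_n^0$. The equivalence follows. $\square$

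### Proof of Corollary 5

Suppose that (7) holds, and let $t=\lambda_n/(CK^2)$. Then $\kappa_n^*\le D_n=O(t)$, so $G(\kappa_n^*)=o(t)$ by (11). Moreover,
$$D_n\sum_lg_l\le\frac{2D_n}tE[e_1^2;e_1^2>t]\to0 .$$
The left side bounds $B_n(t)$ and, once it is below $1$, also $\Psi_n(t)$. Hence $t$ is adequate, and Theorem 3(a) applies.

For the converse, Theorem 3(b) shows that $\lambda_n\to\infty$ is necessary. Suppose that $\liminf\lambda_n/D_n=0$, and put $t_n=C\lambda_n$. Choose an infinite set of indices $n$ over which $\sum8t_n/D_n\le1/2$ and $\sum1/n\le1/2$. For each such $n$, give $e_1^2$ mass $1/n$ at $2^{L+1}t_n$, where $L=L_n$. These masses contribute at most $1/2$ to $Ee_1^2$. Put the remaining mass at the point that makes $Ee_1^2=1$, and give $e_1$ a symmetric sign.

By (10), $\Psi_n(t_n)\ge1$ infinitely often. By Theorem 3(b), $(\lambda_n)$ is not valid for this distribution. $\square$

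### Proof of Corollary 6

Since $\Omega$ is bounded and nonincreasing, (9) is equivalent to $\sum_{j\ge0}\Omega(2^jt)<\infty$, for any one fixed $t>0$.

If (9) holds, then $\Psi_n^0(t)\le(d_n/t)\sum_j\Omega(2^j)$ for $t\ge1$, and $G(d_n)$ is bounded. By Lemma 4 every diverging sequence is adequate, and Theorem 3(a) applies.

Suppose that (9) fails and $p_n\to\infty$. Then $J\to\infty$. Also $L\to\infty$, because $D_n=O(\log n)$. Since $\kappa_j\ge1$, for each fixed $t$ we have
$$\liminf_n\Psi_n^0(t)\ge\sum_{j\ge0}\sup_{l\ge j}2^l\bar F(2^lt)\ge\frac1{2t}\sum_{j\ge0}\Omega(2^jt)=\infty .$$
We can therefore let $t_n\to\infty$ so slowly that $\Psi_n^0(t_n)\ge1$ for all large $n$. By Theorem 3(b), the diverging sequence $\lambda_n=t_n/C$ is not valid. $\square$
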